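# The integrated empirical identity process: exact rates and limits of calibration

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* uniform spacings, goodness of fit, two-barrier problem, asymptotic expansion

*MSC 2010:* Primary 62G30, 62E20; secondary 60G50

**Abstract:** For independent uniform observations, the supremum $d_n$ of the centered and scaled integrated empirical identity process converges in law. Bibbona, Pistone and Gasparini built a goodness-of-fit test on this fact and found by simulation that the convergence is slow. We first correct their formula for the limit law. We then prove that the Kolmogorov distance to the true limit has exact order $n^{-1/2}$, and we identify the constant. Adding $\kappa/\sqrt n$ to the statistic, where $4.72<\kappa<4.84$, reduces the error to order $1/n$. No polynomial transformation of bounded degree improves on this order, even on a short interval of critical values. The proofs rest on a complete asymptotic expansion for a random walk confined between two nearly symmetric barriers and conditioned on a bounded value of a second sum. The expansion assumes a smooth step law with all moments finite, but no exponential moment.

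## 1. INTRODUCTION

The accuracy of the limit law of the Kolmogorov–Smirnov statistic is well understood: the error has order $n^{-1/2}$, and its leading term is a shift by $1/(6\sqrt n)$ (e.g., Gnedenko, Koroluk and Skorokhod (1961), Pelz and Good (1976)). Much less is known about the statistic $d_n$ of Bibbona, Pistone and Gasparini (2018), hereafter BPG. They prove weak convergence without a rate, and their simulated critical values are still far from the limit at $n=272$. We ask how accurate their limit theorem is, and how much can be gained by recalibrating the statistic.

The answer has three parts. The limit law stated in Theorem 5 of BPG needs a correction. The error of the corrected law has exact order $n^{-1/2}$. A shift reduces it to order $1/n$, and this order is optimal among all polynomial recalibrations of bounded degree.

The problem reduces to one about a random walk between two barriers. For one barrier, expansions were obtained by Borovkov (1962) under an exponential moment and by Nagaev (1970) under power moments; see Denisov, Tarasov and Wachtel (2024) and Tarasov (2026) for recent refinements. Lotov (1979) treats two barriers under an exponential moment, and Borovkov and Rogozin (1964) study boundary problems for certain two-dimensional walks. For spacings, the Edgeworth expansion of Does, Helmers and Klaassen (1987) concerns the total sum and not the extremes of the partial sums. Our walk has two barriers, is conditioned on a second sum, and has no exponential moment. To the best of our knowledge, no earlier expansion covers this combination.

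Several ingredients are borrowed. Moving a barrier by a mean overshoot is the corrected diffusion approximation of Siegmund (1979) and Siegmund and Yuh (1982). Boundary layers for random walks go back to Koroluk (see Gnedenko, Koroluk and Skorokhod (1961), and also Keener (2013)). Treating spacings by conditioning and Fourier inversion is due to Le Cam (1958). No strong approximation is used.

## 2. THE STATISTIC AND ITS LIMIT LAW

Let $U_{n,1}\le\dots\le U_{n,n}$ be the order statistics of $n$ independent uniform variables on $[0,1]$, and let $\mathbb F_n$ be their empirical distribution function. Put $N=n+1$, $U_{n,0}=0$, $U_{n,N}=1$ and $D_{n,i}=U_{n,i}-U_{n,i-1}$. The integrated process and the test statistic of BPG are

$$I_n(t)=N\int_0^t\big(u-U_{n,n\mathbb F_n(u)}\big)\,du,\qquad d_n=2\sqrt N\sup_{0\le t\le1}|I_n(t)-\mathbb F_n(t)|.$$

The weak limit of $d_n$ is $\sup_{[0,1]}|V|$, where $V$ is the continuous centered Gaussian process with covariance $20\min(s,t)-16st$. Let $H$ be the distribution function of this limit. Theorem 5 of BPG identifies $H$ with

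$$H_*(b)=\sum_{h\in\mathbb Z}(-1)^he^{-2h^2b^2/25}.$$

Their proof averages a formula for pinned Brownian motion over all values of $V(1)$. That formula is valid only when $|V(1)|<b$.

**Theorem 1.** *Let $\Phi$ be the standard normal distribution function. For $b>0$,*

$$H(b)=\sum_{h\in\mathbb Z}(-1)^he^{-2h^2b^2/25}\Big[\Phi\Big(\frac b2-\frac{hb}5\Big)-\Phi\Big(-\frac b2-\frac{hb}5\Big)\Big].\tag{1}$$

*Moreover $H(b)/H_*(b)\to\infty$ as $b\downarrow0$, so that $H\ne H_*$.*

All proofs are in the Appendix. The numerical effect in the upper tail is small: the 0.95 quantile moves from 6.790 to about 6.784. The slow convergence has a different cause.

## 3. THE STATISTIC AS A TWO-BARRIER PROBLEM

### 3.1. From spacings to a conditioned walk

Put $\xi_i=\sqrt{nN}\,D_{n,i}$ and $S_k=\sum_{i\le k}(\xi_i^2-2)$. For $U_{n,k}\le t<U_{n,k+1}$,

$$2n\big(I_n(t)-\mathbb F_n(t)\big)=S_k+nN(t-U_{n,k})^2,$$

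which increases from $S_k$ to $S_{k+1}+2$. Hence, for $b\ge0$ and $a=nb/\sqrt N$,

$$\{d_n\le b\}=\{-a\le S_k\le a-2\ \text{ for }1\le k<N,\quad S_N\le a-2\}.\tag{2}$$

The $\xi_i$ are distributed as independent standard exponential variables conditioned on

$$\sum_{i\le N}(\xi_i-1)=y_N,\qquad y_N=\sqrt{nN}-N\to-\tfrac12 .$$

### 3.2. A complete asymptotic expansion

More generally, let $(S_k,T_k)$ be a random walk with steps distributed as $(X,Y)$, and let $\phi(u,v)=\mathbb Ee^{iuX+ivY}$. We assume the following.

**(C)** The vector $(X,Y)$ is centered and has all moments finite, $\mathbb EY^2=1$, $X$ has a density, and $|\phi(u,v)|\le C(|u|+|v|)^{-c}$ for some $C,c>0$.

Write $\sigma^2=\mathbb EX^2$, $\gamma=\mathbb EXY$ and $\tau^2=1-\gamma^2/\sigma^2$. The decay of $\phi$ forces $\tau>0$. In this general setting, $H$ is the distribution function of $\sup_{[0,1]}|V|$ when $V$ has covariance $\sigma^2\min(s,t)-\gamma^2st$.

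Let $\eta_+$ be the first positive value of the walk $S_k$, and $-\eta_-$ its first negative value. The limiting mean overshoots are

$$\rho_\pm=\frac{\mathbb E\eta_\pm^2}{2\,\mathbb E\eta_\pm}.$$

**Theorem 2.** *Assume (C) and fix $\Delta\in\mathbb R$. Let $\mathcal E$ be the event $\{-a\le S_k\le a+\Delta,\ 1\le k\le N\}$, and put*

$$\beta=\frac{2a+\Delta+\rho_-+\rho_+}{2\sqrt N}.$$

*There are functions $G_m(\beta,y)$, $m\ge2$, such that for every integer $M\ge1$*

$$\mathbb P(\mathcal E\mid T_N=y)=H(\beta)+\sum_{m=2}^MN^{-m/2}G_m(\beta,y)+O\big(N^{-(M+1)/2}\big),\tag{3}$$

*uniformly in $\beta>0$ and in $y$ in bounded sets. Each $G_m$ is a polynomial in $y$ whose coefficients are bounded, real-analytic functions of $\beta>0$. The same holds, with other $G_m$, if the lower constraint at $k=N$ is removed from $\mathcal E$.*

The conditional probability is the version continuous in $y$. There is no term of order $N^{-1/2}$ in (3). To that order, the skewness of the steps, the value of $y$ and the asymmetry of the barriers have no effect beyond the effective half-width $\beta$.

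### 3.3. The shift constant

For $d_n$ we take $(X,Y)=(\xi^2-2,\xi-1)$, with $\xi$ standard exponential, and $\Delta=-2$. Then $\sigma^2=20$, $\gamma=4$ and $\tau^2=1/5$. Define

$$\kappa=\tfrac12(\rho_-+\rho_+)-1.$$

**Proposition 1.** *This pair satisfies (C), and $4.72<\kappa<4.84$.*

By (2) and Theorem 2, uniformly in $b\ge0$,

$$\mathbb P(d_n\le b)=H(\beta)+\sum_{m=2}^M\frac{G_m(\beta,y_N)}{N^{m/2}}+O\big(N^{-(M+1)/2}\big),\qquad\beta=\frac{nb}N+\frac\kappa{\sqrt N}.\tag{4}$$

Here we used that the probability of (2) for $\xi_i=(N+y)D_{n,i}$ is continuous in $y$, because none of $S_1,\dots,S_N$ has an atom.

## 4. THE ACCURACY OF THE GOODNESS-OF-FIT TEST

In this section $H$ is given by (1), with $H(b)=0$ for $b\le0$. The results apply under any fully specified null hypothesis of independent continuous observations, since the transformed sample is then uniform.

### 4.1. The exact rate

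**Theorem 3.** *As $n\to\infty$,*

$$\sup_b\big|\mathbb P(d_n\le b)-H(b+\kappa/\sqrt n)\big|=O(1/n),\tag{5}$$

*and consequently*

$$\sqrt n\,\sup_b|\mathbb P(d_n\le b)-H(b)|\longrightarrow\kappa\max_bH'(b)>0.\tag{6}$$

**Corollary 1.** *Fix $0<p<1$ and let $H(b_p)=1-p$. The test that rejects when $d_n>b_p$ has level $p-\kappa H'(b_p)/\sqrt n+O(1/n)$, where $H'(b_p)>0$. The test that rejects when $d_n>b_p-\kappa/\sqrt n$ has level $p+O(1/n)$.*

### 4.2. A lower bound for recalibration

One might hope to improve (5) by also rescaling $d_n$, or by a polynomial correction of Cornish–Fisher type. For statistics with an ordinary Edgeworth expansion, such corrections achieve any prescribed order on compact sets. Here they cannot improve on the order given by the shift.

**Theorem 4.** *Fix an integer $k\ge1$ and $0<b_1<b_2<\infty$. There is $c>0$ such that, for all large $n$ and every real polynomial $Q$ of degree at most $k$,*

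$$\sup_{b_1\le b\le b_2}\big|\mathbb P(d_n\le b)-H(Q(b))\big|\ge\frac cn,\qquad\sup_{b_1\le b\le b_2}\big|\mathbb P(d_n\le Q(b))-H(b)\big|\ge\frac cn .$$

The coefficients of $Q$ may depend on $n$ in any way. The first bound concerns transformations of the statistic, and the second concerns transformations of the critical values.

### 4.3. Comparison with simulations

Table 1 compares Corollary 1 with the Monte Carlo quantiles reported by BPG, using the midpoint 4.78 of the interval for $\kappa$. The uncorrected value is too large by 0.25 to 0.93. The corrected values, which involve no fitted parameter, are all within 0.06 of the simulated ones.

## 5. CONCLUSIONS

The null distribution of $d_n$ approaches the law (1) at the exact rate $n^{-1/2}$, and the asymptotic test is eventually conservative at every fixed level. The leading error comes from the overshoots of the walk of squared spacings, and a shift removes it. The remaining error, of order $1/n$, cannot be removed over a range of levels by polynomials of bounded degree. Any higher order is available from the non-polynomial terms in (4).

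## 6. TABLES

TABLE 1: The 0.95 quantile of $d_n$. The simulated values are from Table 1 of BPG.

| $n$ | 30 | 50 | 100 | 200 | 272 |
|---|---|---|---|---|---|
| Simulated | 5.857 | 6.127 | 6.349 | 6.493 | 6.536 |
| $6.784-4.78/\sqrt n$ | 5.91 | 6.11 | 6.31 | 6.45 | 6.49 |
| Limit | 6.784 | 6.784 | 6.784 | 6.784 | 6.784 |

## APPENDIX

### Proof of Theorem 1

Write $V(t)=\sigma B(t)+tZ$, where $B$ is a Brownian bridge and $Z$ is an independent $N(0,\sigma^2\tau^2)$ variable. When $\sigma^2=20$ and $|z|<b$, the reflection formula (Borodin and Salminen (2002)) gives

$$\mathbb P(\sup|V|\le b\mid Z=z)=\sum_{h\in\mathbb Z}(-1)^he^{-hb(hb-z)/10}.$$

For $|z|>b$ the probability is zero. Integrating over $(-b,b)$ against the $N(0,4)$ density gives (1).

We also need a second formula, valid for general $\sigma$ and $\gamma$. Let $W$ be a standard Brownian motion. The law of $V$ has density $\tau^{-1}\exp\{-\gamma^2z^2/(2\sigma^4\tau^2)\}$ with respect to that of $\sigma W$, where $z$ is the endpoint of the path. The eigenfunction expansion of Brownian motion killed outside $(-b,b)$ therefore gives

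$$H(b)=\frac1\tau\sum_{j\ge1\text{ odd}}e^{-\sigma^2\pi^2j^2/(8b^2)}\int_{-1}^1e^{-\gamma^2b^2t^2/(2\sigma^4\tau^2)}\cos\frac{j\pi t}2\,dt.\tag{A1}$$

For $d_n$, this yields $H(b)\sim(4\sqrt5/\pi)e^{-5\pi^2/(2b^2)}$ as $b\downarrow0$. Poisson summation gives $H_*(b)\sim(5\sqrt{2\pi}/b)e^{-25\pi^2/(8b^2)}$. Since $25/8>5/2$, the ratio tends to infinity. ■

We record some properties of the function (1). Termwise differentiation of (A1) near zero, and of (1) elsewhere, shows that $H''$ and $(1+|b|)H'(b)$ are bounded and that

$$H'(b)/H(b)\sim5\pi^2b^{-3}\qquad(b\downarrow0).\tag{A2}$$

Gaussian measures are log-concave (Borell (1974)), so $\log H$ is concave on $(0,\infty)$. Since $H<1$ and $H(b)\to1$, it follows that $H'>0$ there.

### Proof of Theorem 2

We construct approximate eigenfunctions of the transition operator of the killed walk, show that they account for the whole probability, and expand the resulting sum. Four lemmas come first.

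Put $\varepsilon=N^{-1/2}$ and $\ell=2a+\Delta$, so that $\ell+\rho_-+\rho_+=2\beta/\varepsilon$. Functions on $[0,\ell]$ are extended by zero. For real $v$ define

$$Kf(x)=\mathbb E\big[e^{ivY}f(x+X);\ 0\le x+X\le\ell\big],$$

$$g(x)=\phi(0,v)-\mathbb E[e^{ivY};X>\ell-x]-\iota\,\mathbb E[e^{ivY};X<-x].$$

Here $\iota=1$ if the last lower constraint is imposed, and $\iota=0$ otherwise. Then $|g|\le1$ and

$$\mathbb E[e^{ivT_N};\mathcal E]=K^{N-1}g(a).\tag{A3}$$

The operator $K$ is a contraction in the sup norm. It is also a contraction in the norm $\|\cdot\|$ of $L^2[0,\ell]$, being the Fourier multiplier $\phi(\cdot,v)$ followed by restriction to $[0,\ell]$. A change of variable shows that it is symmetric for the bilinear form

$$[f,h]=\int_0^\ell f(x)h(\ell-x)\,dx.$$

By (C), $|\phi|<1$ off the origin, and some $S_{k_0}$ has a square-integrable density. Hence

$$|\phi(u,v)|\le e^{-c\min(1,u^2+v^2)},\qquad\sup_x|K^{k_0}h(x)|\le C\|h\|.\tag{A4}$$

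Let $\mathcal R$ be the class of measurable complex functions on $[0,\infty)$ that are $O((1+x)^{-q})$ for every $q$. Let $P_+f(x)=\mathbb E[f(x+X);x+X\ge0]$.

**Appendix Lemma 1.** *For each $\psi\in\mathcal R$ there are a constant $r$ and a function $w\in\mathcal R$ with $(I-P_+)(r+w)=\psi$. If $\psi(x)=\mathbb E(x+X)^-$, one can take $r=\rho_-$.*

*Proof.* Let $\nu_\pm$ be the renewal measures of $\eta_\pm$, including the atom at zero. They are uniformly bounded on unit intervals. By duality (Feller (1971), Chapter XII),

$$\mathbb P(\eta_->s)=\int\mathbb P(X<-s-t)\,\nu_+(dt).$$

Thus $\eta_-$ has a density and all moments finite. For such a law, the total variation of $\nu_--\mathrm{Leb}/\mathbb E\eta_-$ on $[x,x+1]$ is $O(x^{-q})$ for every $q$ (Stone (1966)).

Splitting the path at its minimum gives the absolutely convergent representation

$$u(x):=\sum_{k\ge0}P_+^k\psi(x)=\int_{[0,x]}\tilde\psi(x-s)\,\nu_-(ds),\qquad\tilde\psi(s)=\int\psi(s+t)\,\nu_+(dt).$$

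We have $(I-P_+)u=\psi$ and $\tilde\psi\in\mathcal R$. Splitting the integral at $s=x/2$ shows that $u-r\in\mathcal R$, where $r=\int_0^\infty\tilde\psi/\mathbb E\eta_-$. In the special case, $\tilde\psi(s)=\mathbb E(\eta_--s)^+$, so $r=\rho_-$. ■

We now use formal power series in $(\omega,v)$, identifying $\phi$ with its Taylor series. Convergence is not needed. The series

$$\frac{\phi(\alpha+\omega,v)-\phi(\alpha-\omega,v)}{2\omega}=-\sigma^2\alpha-\gamma v+(\text{terms of degree}\ge2)$$

is even in $\omega$. It therefore has a unique formal zero $\alpha=\alpha(\omega,v)$ without constant term. Put $\lambda=\phi(\alpha\pm\omega,v)$. Both $\alpha$ and $\lambda$ are even in $\omega$. Their decompositions into homogeneous parts are

$$\alpha=-\frac{\gamma v}{\sigma^2}+\alpha_2+\cdots,\qquad\log\lambda=\Lambda_2+\Lambda_3+\cdots,\qquad\Lambda_2=-\frac{\sigma^2\omega^2+\tau^2v^2}2.\tag{A5}$$

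In particular, $\alpha_2$ is even in $v$ and $\Lambda_3$ is odd in $v$.

**Appendix Lemma 2.** *There are formal series $r_-$ and $w_-(x)$ in $(\omega^2,v)$, the first with constant term $\rho_-$ and the second with coefficients in $\mathcal R$, with the following property. If $s_-(x)=e^{i\alpha x}\sin(\omega(x+r_-))/\omega$, then for $x\ge0$*

$$\lambda w_-(x)-\mathbb E[e^{ivY}w_-(x+X);x+X\ge0]=-\mathbb E[e^{ivY}s_-(x+X);x+X<0].\tag{A6}$$

*Proof.* We use induction on the degree. Let $r$ and $w$ be the coefficients of a given monomial in $r_-$ and $w_-$. Its coefficient in $s_-(x)$ is $r$ plus a polynomial in $x$ determined by earlier steps. Since $(I-P_+)1=\mathbb P(x+X<0)$, the corresponding equation in (A6) reads $(I-P_+)(r+w)=\psi$, with $\psi$ already determined. All moments are finite, so $\psi\in\mathcal R$. In degree zero, $\psi(x)=\mathbb E(x+X)^-$. Apply Appendix Lemma 1. ■

The pair $(-X,Y)$ has the same $\lambda$ and the opposite $\alpha$. Applying the lemma to it gives $r_+$, with constant term $\rho_+$, together with $w_+$ and $s_+(x)=e^{-i\alpha x}\sin(\omega(x+r_+))/\omega$.

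Fix $M$ and put $R=M+3$. From now on $\alpha,\lambda,r_\pm,w_\pm$ denote the truncations at degree $R$, and $s_\pm$ are the functions built from them. Until stated otherwise, $N$ is large and

$$\frac1{\log N}\le\beta\le\log N,\qquad v=\varepsilon\theta,\quad|\theta|\le\log N,\qquad1\le j\le J=\lceil\log^2N\rceil.\tag{A7}$$

The symbol $O^*(\varepsilon^k)$ means $O(\varepsilon^k\log^CN)$ for some $C$, uniformly in this range. A quantity is *negligible* if it is $O(\varepsilon^q)$ for every $q$. Note that $\ell=O^*(\varepsilon^{-1})$ and $1/\ell=O^*(\varepsilon)$.

Let $\Omega=j\pi/(2\beta)$. We choose the complex number $\omega=\omega_j$ so that

$$\omega L=j\pi,\qquad L=\ell+r_-(\omega,v)+r_+(\omega,v).\tag{A8}$$

To do so, put $\omega=\varepsilon z$ and $\varrho=r_-+r_+-\rho_--\rho_+$. The equation becomes

$$z=\Omega\Big\{1+\frac{\varepsilon}{2\beta}\varrho(\varepsilon z,\varepsilon\theta)\Big\}^{-1}.$$

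The right side maps the disc $|z-\Omega|\le1$ into itself, with Lipschitz constant $O^*(\varepsilon^2)$. Iteration gives a solution with an expansion to any order,

$$\omega=\varepsilon\Omega(1+\varepsilon^2z_2+\varepsilon^3z_3+\cdots),\qquad\frac1L=\frac\varepsilon{2\beta}(1+\varepsilon^2z_2+\varepsilon^3z_3+\cdots).\tag{A9}$$

Here $z_m$ is a homogeneous polynomial of degree $m$ in $(\Omega,\theta,1/\beta)$. Since $\varrho$ is even in $\omega$, $z_2$ is a constant multiple of $\theta/\beta$.

Evaluate all truncations at $(\omega_j,v)$, write $\lambda_j$ for $\lambda$, and put $\chi=(-1)^{j+1}e^{i\alpha\ell}$. Equation (A8) gives $s_-(x)=\chi s_+(\ell-x)$. Define

$$f_j(x)=\omega\big\{s_-(x)+w_-(x)+\chi w_+(\ell-x)\big\},\qquad0\le x\le\ell.$$

**Appendix Lemma 3.** *Uniformly on $[0,\ell]$, $Kf_j-\lambda_jf_j=O^*(\varepsilon^{R+1})$.*

*Proof.* The imaginary parts of $\alpha$ and $\omega$ are $O^*(\varepsilon^2)$. Hence $e^{i(\alpha\pm\omega)x}$ is bounded for $|x|\le2\ell$, and $f_j$ and $\chi^{\pm1}$ are bounded.

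Let $x\le\ell/2$. Restricting all expectations to $\{|X|\le\ell/4\}$ causes a negligible error. On that event the upper barrier is not crossed, and the terms in $w_+$ are negligible.

The function $\omega s_-$ is a combination of $e^{i(\alpha\pm\omega)x}$ with bounded coefficients. Taylor's formula and the definition of $\lambda$ give

$$\mathbb E\big[e^{ivY}\omega s_-(x+X);|X|\le\ell/4\big]=\lambda_j\omega s_-(x)+O^*(\varepsilon^{R+1}).$$

Likewise, (A6) holds for the truncations and restricted expectations with error $O^*(\varepsilon^{R+1})$. This is uniform in $x$, because the coefficients of $w_-$ are bounded and $|x+X|\le|X|$ when $x+X<0$. Combining the two identities proves the claim for $x\le\ell/2$.

For $x\ge\ell/2$, use $s_-(x)=\chi s_+(\ell-x)$ and the same argument for $(-X,Y)$. ■

The operator $K$ need not be normal, so approximate eigenfunctions do not automatically control its powers. The next lemma supplies this control.

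**Appendix Lemma 4.** *Let $c_j=[f_j,g]/[f_j,f_j]$. Then*

$$K^{N-1}g(a)=\sum_{j\le J}c_j\lambda_j^{N-1}f_j(a)+O^*(\varepsilon^{M+1}).$$

*Proof.* Put $u_0=-\gamma v/\sigma^2$. The functions $e_j(x)=\sqrt{2/\ell}\,e^{iu_0x}\sin(j\pi x/\ell)$, $j\ge1$, form an orthonormal basis of $L^2[0,\ell]$, and $|[e_j,h]|=|\langle h,e_j\rangle|$. For $j\le J$, (A5) and (A9) give

$$f_j=\sqrt{\ell/2}\,e_j+O^*(\varepsilon),\qquad\lambda_j=1+\varepsilon^2\Lambda_2(\Omega,\theta)+O^*(\varepsilon^3).\tag{A10}$$

Consequently $c_j=O(1)$, $|\lambda_j|\le1$, and $|\lambda_j-\lambda_{j'}|\ge c\varepsilon^2/\log^2N$ for $j\ne j'$. The symmetry of $K$ and Appendix Lemma 3 give $(\lambda_j-\lambda_{j'})[f_j,f_{j'}]=O^*(\varepsilon^R)$. Thus $[f_j,f_{j'}]=O^*(\varepsilon^{R-2})$ for $j\ne j'$.

Let $h_0=g-\sum_{j\le J}c_jf_j$ and $h_k=K^kh_0$. Then $\sup|h_k|=O^*(1)$ and

$$[f_j,h_0]=O^*(\varepsilon^{R-2}),\qquad[f_j,h_{k+1}]=\lambda_j[f_j,h_k]+O^*(\varepsilon^R).$$

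Hence $[f_j,h_k]=O^*(\varepsilon^{R-2})$ for all $k\le N$. By (A10), the projection of $h_k$ on the span of $e_1,\dots,e_J$ has norm at most

$$O^*(\varepsilon^{R-3/2})+O^*(\varepsilon)\|h_k\|.$$

Suppose that $\|h_k\|\ge\varepsilon^{R-2}$. The projection then has norm $o(\|h_k\|)$. Let $h'$ be the remaining part of $h_k$, and consider the window $\mathcal W=\{u:|u-u_0|\le c_0J/\ell\}$, where $0<c_0\le1$. For $u\in\mathcal W$ and $j>J$, direct integration gives $|\hat e_j(u)|\le C\sqrt\ell/j$, where $\hat h(u)=\int h(x)e^{-iux}dx$. By Cauchy–Schwarz, $|\widehat{h'}(u)|^2\le C\ell\|h_k\|^2/J$ on $\mathcal W$, so

$$\int_{\mathcal W}|\widehat{h'}|^2\le Cc_0\|h_k\|^2.$$

For a small fixed $c_0$, at least half of the mass of $|\hat h_k|^2$ therefore lies outside $\mathcal W$. There, (A4) gives $|\phi(u,v)|^2\le1-cJ^2/\ell^2$. By Plancherel's theorem,

$$\|h_{k+1}\|^2\le(1-c'J^2/\ell^2)\|h_k\|^2.$$

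The norms $\|h_k\|$ are nonincreasing, and $NJ^2/\ell^2\ge c\log^2N$. It follows that $\|h_k\|\le\varepsilon^{R-2}$ for $k\ge N/2$. By (A4), $h_{N-1}(a)=O(\varepsilon^{R-2})$. Finally, Appendix Lemma 3 gives $K^{N-1}f_j=\lambda_j^{N-1}f_j+O^*(\varepsilon^{R-1})$, and $R-2=M+1$. ■

*Proof of Theorem 2.* **Step 1: inversion.** For every real $v$, (A4) gives

$$|K^{N-1}g(a)|\le C\sqrt\ell\,\sup_u|\phi(u,v)|^{N-1-k_0}.$$

By (C), this is integrable in $v$ for large $N$, whatever the value of $\ell>0$. So $\mathbb P(\mathcal E,T_N\in dy)$ has a continuous density. For $\beta$ as in (A7), the integral over $|v|>\varepsilon\log N$ is negligible. Let $q_N$ be the density of $T_N$. By (A3) and Appendix Lemma 4,

$$q_N(y)\,\mathbb P(\mathcal E\mid T_N=y)=\frac\varepsilon{2\pi}\Big\{\sum_{j\le J}\int_{|\theta|\le\log N}A_j\,d\theta+O^*(\varepsilon^{M+1})\Big\},\tag{A11}$$

where $A_j=e^{-ivy}c_j\lambda_j^{N-1}f_j(a)$. The same inversion, applied to $e^{-ivy}\phi(0,v)^N$, gives

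$$q_N(y)=\frac\varepsilon{\sqrt{2\pi}}\Big\{1+\sum_{m=2}^M\varepsilon^mp_m(y)+O^*(\varepsilon^{M+1})\Big\}\tag{A12}$$

with polynomials $p_m$. There is no term with $m=1$, because its integrand is odd in $\theta$.

**Step 2: expansion of $A_j$.** Define

$$x_c=\frac L2-r_-,\qquad\zeta=\frac{\alpha L}2,\qquad\Psi_j(\zeta)=\int_{-1}^1e^{i\zeta t}\sin\frac{j\pi(1+t)}2\,dt,$$

$$\delta=a-x_c=\frac{r_--r_+-\Delta}2,\qquad\delta'=a+x_c-\ell=\frac{r_+-r_--\Delta}2.$$

Below, $B_0,\dots,B_4$ are polynomials in $(\omega,v)$ whose coefficients do not depend on $N$, $\beta$ or $j$. Equalities hold up to $O^*(\varepsilon^R)$.

The functions $w_\pm$ are negligible in the middle of the interval, so

$$f_j(a)=e^{i\alpha a}\sin(j\pi/2+\omega\delta).$$

In $[f_j,g]$, the main term is

$$\phi(0,v)\int_{-r_-}^{\ell+r_+}\omega s_-(x)\,dx=\phi(0,v)\frac L2e^{i\alpha x_c}\Psi_j(\zeta).$$

Every other term is either an integral over one of the two added end segments, or contains a factor that decays faster than any power away from an endpoint. Terms at the left end have the factor $\omega$, and those at the right end have the factor $\chi\omega$. Expanding them by Taylor's formula gives

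$$[f_j,g]=\frac L2e^{i\alpha x_c}\Big\{\phi(0,v)\Psi_j(\zeta)+\frac\omega L\big(B_1e^{-i\zeta}+(-1)^jB_2e^{i\zeta}\big)\Big\}.$$

In the same way, using (A8) to evaluate $\int_0^\ell\sin(\omega(x+r_-))\sin(\omega(x+r_+))\,dx$,

$$\begin{aligned}[f_j,f_j]&=\chi\Big\{\frac\ell2\cos\big(\omega(r_+-r_-)\big)+\frac{\sin(\omega(r_++r_-))}{2\omega}+\omega^2B_0\Big\}\\&=\chi\frac L2\big\{1+\omega^2(B_3+B_4/L)\big\}.\end{aligned}$$

Therefore

$$\begin{aligned}A_j={}&(-1)^{j+1}\lambda_j^{N-1}e^{-ivy+i\alpha\delta'}\,\frac{\sin(j\pi/2+\omega\delta)}{1+\omega^2(B_3+B_4/L)}\\&\times\Big\{\phi(0,v)\Psi_j(\zeta)+\frac\omega L\big(B_1e^{-i\zeta}+(-1)^jB_2e^{i\zeta}\big)\Big\}.\end{aligned}\tag{A13}$$

From here on, $\alpha_2$ and the $\Lambda_m$ are evaluated at $(\Omega,\theta)$. With $\zeta_0=-\gamma\beta\theta/\sigma^2$, equations (A5) and (A9) give

$$\begin{aligned}\zeta&=\zeta_0+\varepsilon\beta\alpha_2+\cdots,\\(N-1)\log\lambda_j&=\Lambda_2+\varepsilon\Lambda_3+\varepsilon^2(\Lambda_4-\Lambda_2-\sigma^2\Omega^2z_2)+\cdots.\end{aligned}\tag{A14}$$

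Taylor expansion of (A13) now yields

$$A_j=e^{\Lambda_2}\sum_{m=0}^M\varepsilon^mA_{j,m}+O^*(\varepsilon^{M+1}).$$

Each $A_{j,m}$ is a finite linear combination of $e^{\pm i\zeta_0}$ and of derivatives $\Psi_j^{(k)}(\zeta_0)$, all bounded by 2. The coefficients are polynomials in $\Omega,\theta,\beta,1/\beta,y$, and otherwise depend on $j$ only modulo 4.

Because of the Gaussian factor $e^{\Lambda_2}$, the sum and the integral in (A11) can be extended, for these terms, to all $j\ge1$ and $\theta\in\mathbb R$ at negligible cost. Dividing by (A12), we obtain

$$\mathbb P(\mathcal E\mid T_N=y)=\sum_{m=0}^M\varepsilon^mG_m(\beta,y)+O^*(\varepsilon^{M+1}).\tag{A15}$$

By uniqueness of asymptotic expansions at fixed $\beta$, the $G_m$ are real and do not depend on $M$. They are polynomials in $y$. They are analytic in $\beta$: on a small complex neighbourhood of any $\beta>0$, the integrands are bounded by $Cj^Ce^{C|\theta|-c(j^2+\theta^2)}$.

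**Step 3: the first two coefficients.** The function $\Psi_j$ is even for odd $j$, and odd for even $j$. Let $\delta_0$ and $\delta_0'$ be the constant terms of $\delta$ and $\delta'$. For odd $j$,

$$A_{j,0}=\int_{-1}^1e^{i\zeta_0t}\cos\frac{j\pi t}2\,dt,$$

$$A_{j,1}=\sin\frac{j\pi}2\Big\{\Big(\Lambda_3-i\theta y-\frac{i\gamma\theta\delta_0'}{\sigma^2}\Big)\Psi_j(\zeta_0)+\beta\alpha_2\Psi_j'(\zeta_0)\Big\}.$$

For even $j$,

$$A_{j,0}=0,\qquad A_{j,1}=-\cos(j\pi/2)\,\Omega\,\delta_0\Psi_j(\zeta_0).$$

In both cases $A_{j,1}$ is odd in $\theta$, so $G_1=0$. Performing the Gaussian integral in $G_0=(2\pi)^{-1/2}\sum_j\int e^{\Lambda_2}A_{j,0}\,d\theta$ gives (A1). Hence $G_0=H$.

**Step 4: all $\beta>0$.** For $\beta\le1$, Step 2 gives $|G_m|\le C\beta^{-C}e^{-c/\beta^2}$. So all coefficients are negligible for $\beta\le1/\log N$. The probability is negligible there too, by (A15) at $\beta=1/\log N$ and monotonicity in $a$.

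Suppose that $\beta\ge\frac12\log N$. If $\mathcal E$ fails, then a partial sum within one of the two halves of the sample exceeds $\frac15\sqrt N\log N$ in absolute value. Without conditioning, this has negligible probability, by truncation at $N^{1/4}$ and Bernstein's inequality. Conditioning on $T_N=y$ multiplies the probability of an event concerning one half by at most a constant, by (A12) and the bound $\sup q_k\le Ck^{-1/2}$ for large $k$. So $1-\mathbb P(\mathcal E\mid T_N=y)$ is negligible.

For large $\beta$, apply this fact and (A15) with $N=k^2\lceil e^\beta\rceil$, for $k=1,\dots,M+1$. All these values satisfy $\frac12\log N\le\beta\le\log N$. Inverting a fixed Vandermonde matrix gives

$$G_m(\beta,y)-\mathbf 1_{\{m=0\}}=O\big(\beta^Ce^{-(M+1-m)\beta/2}\big).$$

Since $M$ is arbitrary, these quantities are $O(e^{-q\beta})$ for every $q$. Thus the $G_m$ are bounded, and (A15) also holds for $\beta\ge\log N$. Using (A15) with $M+1$ in place of $M$ removes the logarithms from the remainder. ■

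### Proof of Proposition 1

Only the decay of $\phi$ needs checking in (C). We have $|\phi(u,v)|=|\int_0^\infty e^{i(ux^2+vx)-x}dx|$, which is at most $C|u|^{-1/2}$ by van der Corput's lemma. If $|u|\le|v|^{1/2}$, the derivative of the phase is monotone and at least $|v|/2$ in modulus on $[0,|v|^{1/2}/4]$. In that case $|\phi|\le C/|v|+e^{-|v|^{1/2}/4}$. So (C) holds with $c=1/4$.

From $\mathbb E\xi^k=k!$ we get

$$\mathbb EX^3=592,\qquad\mathbb EX^4=35088,\qquad\mathbb EX^2Y=80.\tag{A16}$$

The Wiener–Hopf identity (Feller (1971), Chapter XVIII) states that

$$1-\phi(u,0)=(1-\mathbb Ee^{iu\eta_+})(1-\mathbb Ee^{-iu\eta_-}).$$

Comparing the coefficients of $u^2$ and $u^3$ gives $\rho_+-\rho_-=\mathbb EX^3/(3\sigma^2)$. Hence $\kappa=\rho_-+59/15$.

The number $\rho_-$ is the zero of the decreasing function $F(t)=\mathbb E(\eta_-^2-2t\eta_-)$. We have $0<\eta_-\le2$, and $\eta_-=-X_1$ when the first step $X_1$ is negative. Also $\mathbb P(X>0)=e^{-\sqrt2}$, and

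$$m_1:=\mathbb EX^-=(2+2\sqrt2)e^{-\sqrt2},\qquad m_2:=\mathbb E(X^-)^2=20-(40+24\sqrt2)e^{-\sqrt2}.$$

For $0<t<1$ and $0\le x\le2$ we have $-t^2\le x^2-2tx\le4(1-t)$. Therefore

$$m_2-2tm_1-t^2e^{-\sqrt2}\le F(t)\le m_2-2tm_1+4(1-t)e^{-\sqrt2}.$$

The left side exceeds $0.017$ at $t=0.79$, and the right side is below $-0.008$ at $t=0.905$. Thus $0.79<\rho_-<0.905$, which gives the claim. ■

### Proof of Theorems 3 and 4

*Proof of Theorem 3 and Corollary 1.* Use (4) with $M=1$. We have $|\beta-b-\kappa/\sqrt n|\le C(1+b)/n$, and $(1+b)H'(b)$ is bounded. This gives (5) for $b\ge0$. For $b<0$, the error is at most $H(\kappa/\sqrt n)$, which is negligible.

Since $H''$ is bounded, (5) implies, uniformly in $b$,

$$\mathbb P(d_n\le b)=H(b)+\kappa H'(b)/\sqrt n+O(1/n).$$

This proves (6). Together with (5) and $H'>0$, it also proves the corollary. ■

Theorem 4 depends on the behaviour of $G_2$ near zero.

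**Appendix Lemma 5.** *For the walk of Section 3.3 and fixed $y$,*

$$\frac{G_2(\beta,y)}{H(\beta)}\sim-\frac{32692}{45}\Big(\frac\pi{2\beta}\Big)^4\qquad(\beta\downarrow0).$$

*Proof.* Put $Y'=Y-\gamma X/\sigma^2$, which is uncorrelated with $X$. Averaging the two expressions $\log\phi(\alpha\pm\omega,v)$ for $\log\lambda$ shows that $\Lambda_3(\omega,v)$ is the part of $-\frac i6\mathbb E(\omega X+vY')^3$ that is even in $\omega$. Its coefficient of $\omega^2v$ is $i\mu$, where by (A16)

$$\mu=-\tfrac12\mathbb EX^2Y'=96/5.$$

At $v=0$, the equation for $\alpha$ gives $\alpha=-i\omega^2\mathbb EX^3/(6\sigma^2)+\cdots$. Substituting, the coefficient of $\omega^4$ in $\Lambda_4$ is

$$\mu'=\frac{\mathbb EX^4-3\sigma^4}{24}-\frac{5(\mathbb EX^3)^2}{72\sigma^2}=\frac{1756}9.$$

We now count powers of $1/\beta$ for $\beta\le1$, allowing the constants to grow polynomially in $j$ and $|\theta|$. By (A5) and (A9), the coefficient of $\varepsilon^m$ in $\zeta$ is $O(\beta^{-m})$. The same is then true of every factor of (A13) other than $\lambda_j^{N-1}$. In (A14),

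$$\Lambda_3=i\mu\theta\Omega^2+O(1),\qquad\Lambda_4=\mu'\Omega^4+O(\beta^{-2}),\qquad\Omega^2z_2=O(\beta^{-3}).$$

Hence

$$A_{j,2}=\big(\mu'-\tfrac12\mu^2\theta^2\big)\Omega^4A_{j,0}+O(\beta^{-3}).$$

As $\beta\downarrow0$, the terms with $j\ge2$ are exponentially smaller than $H(\beta)$, and $A_{1,0}\to4/\pi$ boundedly. The division by (A12) contributes only $O(H(\beta))$ to $G_2$. Under the weight $e^{-\tau^2\theta^2/2}$, the mean of $\theta^2$ is $\tau^{-2}=5$. By dominated convergence,

$$\Big(\frac{2\beta}\pi\Big)^4\frac{G_2(\beta,y)}{H(\beta)}\longrightarrow\mu'-\frac52\mu^2=\frac{1756}9-\frac{4608}5=-\frac{32692}{45}.\qquad■$$

*Proof of Theorem 4.* Let $\Gamma(\beta)=G_2(\beta,-\frac12)/H'(\beta)$, which is real-analytic on $(0,\infty)$. By Appendix Lemma 5 and (A2), $\beta\,\Gamma(\beta)$ has a nonzero limit as $\beta\downarrow0$. So $\Gamma$ is unbounded near zero. By analyticity, it does not coincide with a polynomial on any interval.

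Suppose that the first bound fails. Then, along a subsequence, there are polynomials $Q_n$ of degree at most $k$ for which the supremum is $o(1/n)$. The variable $\beta$ in (4) is an affine function of $b$, so $Q_n(b)=\tilde Q_n(\beta)$, where $\tilde Q_n$ also has degree at most $k$. For each fixed $\beta\in(b_1,b_2)$, the corresponding $b$ eventually lies in $[b_1,b_2]$. By (4) with $M=2$,

$$H(\tilde Q_n(\beta))=H(\beta)+\frac{G_2(\beta,-\frac12)}N+o(1/N).$$

Since $H$ is increasing and $H'(\beta)>0$, it follows that $N(\tilde Q_n(\beta)-\beta)\to\Gamma(\beta)$. A pointwise limit of polynomials of degree at most $k$ is a polynomial. This is a contradiction.

Suppose that the second bound fails, again along a subsequence with polynomials $Q_n$. Put $\beta_n(b)=nQ_n(b)/N+\kappa/\sqrt N$. For fixed $b\in[b_1,b_2]$, we have $Q_n(b)>0$ eventually, because $H(b)>0$. Then (4) gives

$$H(\beta_n(b))+\frac{G_2(\beta_n(b),y_N)}N=H(b)+o(1/N).$$

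Hence $\beta_n(b)\to b$ and $N(\beta_n(b)-b)\to-\Gamma(b)$. Each $\beta_n$ is a polynomial of degree at most $k$, so we reach the same contradiction. ■
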